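# The convex hull of least trimmed squares in fixed dimension: an exact conic quadratic formulation of polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least trimmed squares regression fits a linear model while discarding a prescribed number of observations. Gómez and Neto gave a conic quadratic description of the convex hull associated with one observation and a positive definite regularizer. We convexify all $m$ observations together, along with the cardinality constraint. For every fixed number $n$ of features, the closed convex hull has an exact second-order cone formulation of size $m^{O(n^3)}$. The bound holds for arbitrary real data and needs no regularization. Some instances require size $m^{\Omega(n)}$.

## 1 Introduction

A linear regression model that may discard observations is described by the mixed-integer set
$$
Y=\Big\{(x,z,t)\in\mathbb R^n\times\{0,1\}^m\times\mathbb R:\ t\ge x^\top Qx+\sum_{i=1}^m(1-z_i)(y_i-a_i^\top x)^2,\ \ \sum_{i=1}^m(1-z_i)\in\mathcal H\Big\}.\tag{1}
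$$
Here $(a_i,y_i)\in\mathbb R^{n+1}$ are the data, $Q\succeq0$, and $z_i=1$ marks observation $i$ as an outlier. The nonempty set $\mathcal H\subseteq\{0,\dots,m\}$ lists the admissible numbers of retained observations. The strongest convex relaxation of the model is $\operatorname{cl\,conv}(Y)$, and we ask how large a description of it must be.

### 1.1 Least trimmed squares and its convex hull

The least trimmed squares (LTS) estimator [15] minimizes $t$ over $Y$ with $\mathcal H=\{h,\dots,m\}$. Its big-M relaxation has value zero.

The main theorem of Gómez and Neto [5, Theorem 1] describes $\operatorname{cl\,conv}(Y)$ for $m=1$, $\mathcal H=\{0,1\}$ and $Q\succ0$. It uses second-order cones and one additional variable $w$, which corrects the response of an outlier. For larger $m$, they divide $Q$ among the observations and convexify each term separately. This ignores the interactions between observations and the cardinality constraint, and gives only the trivial bound when $Q=0$ [5, Proposition 1].

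### 1.2 Contributions, outline and notation

A *conic quadratic formulation of size $N$* describes a set as the projection of a system of linear equations and $N$ further constraints. Each of these is a linear inequality or a three-dimensional second-order cone constraint.

Our main result, Theorem 1, is that $\operatorname{cl\,conv}(Y)$ has such a formulation of size $(Cm)^{O(n^3)}$, where $C$ depends only on $n$. It holds for all data, all $Q\succeq0$ and all $\mathcal H$. We also prove that the exponent must be at least linear in $n$. Theorem 1 is an existence result, and we do not give an efficient procedure for writing down the formulation.

Section 2 reviews earlier work. Section 3 proves the upper bound, §4 gives its consequences for LTS and the lower bound, and §5 concludes.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\bar x=(x,1)$. Norms without a subscript are Euclidean or operator norms. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide factors that depend only on $n$, except in exponents, where they hide absolute constants. We put $\mu=Cm$, where $C=C(n)$ is large compared with all hidden factors.

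## 2 Review of convexification methods for outlier detection

With one correction $w_i$ per observation, LTS becomes a convex quadratic problem with indicators. Wei et al. [16] describe the convex hull of any such problem by a semidefinite constraint and a polytope generated by one point per feasible $z$. Formulations of polynomial size are known for quadratics of fixed rank [1, 7] and for trees with a fixed number of leaves [1]. Neither case covers (1). The quadratic in $(x,w)$ has rank at least $m$, and already for $n=1$ its support graph is in general a star with $m$ leaves.

For fixed $n$, LTS can be solved in polynomial time [11]. Meng, Gómez and Mazumder [10] obtain branch-and-bound trees with $O(m^{n+1})$ nodes for the penalized problem, and Xu et al. [17] extend this to other losses. These formulations impose optimality conditions for one objective and do not describe the convex hull. The root bound in [10] equals that of the perspective relaxation.

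We use several known ideas. Formulations correspond to factorizations of slack matrices [6, 18], and factorizations can be assembled on rectangles [2]. Hashing modulo a prime is from [4], and perfect hashing was used for extended formulations in [9]. Certificates that a Hamming distance is at least one appear in [8]. We also use the fact that $s$ polynomials of degree at most two on $\mathbb R^n$ realize $O(s^n)$ sign vectors [13].

## 3 Convexification results

We write the slack of every valid inequality as a short sum of simple squares. For a given inequality, polynomially many *candidate* selections of observations suffice to minimize the slack at every $x$. The difficulty is that the candidates depend on the inequality, while the formulation cannot.

We compare a point with the candidates from coarse to fine scales, and keep only a residue and a rough summary at each scale. A residue may match by accident. However, a point that has left the candidates has enough slack to pay for accidental matches at finer scales.

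### 3.1 Certificates

A *kernel* is a real function on a product $\mathcal A\times\mathcal B$, viewed as a matrix. A *row quantity* depends only on the first argument, a *column quantity* only on the second, and a *fixed* quantity on neither.

A kernel is *elementary* if it equals $(f_1g_1+f_2g_2)^2$ for row quantities $f_1,f_2$ and column quantities $g_1,g_2$. We write $K\unrhd K'$ if $K-K'$ is a sum of elementary kernels. Such a sum is a *certificate*, and its number of terms is its *length*.

The product of a nonnegative row quantity and a nonnegative column quantity is elementary. Certificates can be added, and multiplied by such products. In particular, we may partition the domain into rectangles and argue on each separately. The lengths then add.

**Proposition 1.** *Let $\mathcal A$ consist of the affine functions that are nonnegative on $Y$ and have coefficient $1$ on $t$. Let $\mathcal B$ be dense in $Y$. If the slack kernel $(f,b)\mapsto f(b)$ is a sum of $N$ elementary kernels, then $\operatorname{cl\,conv}(Y)$ has a conic quadratic formulation of size at most $N$.*

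*Proof.* Let $g_l(b)\in\mathbb R^2$ collect the column quantities of the $l$-th term. Consider pairs of an affine function $f$ and symmetric $2\times2$ matrices $F=(F_1,\dots,F_N)$ such that
$$f(b)=\sum_l g_l(b)^\top F_l\,g_l(b)\qquad\text{for all }b\in\mathcal B.$$
These pairs form a linear space $\mathcal S$. Let $\mathcal K$ be the product of the $N$ positive semidefinite cones.

The pairs with $F\in\mathcal K$ give only valid inequalities, and they give all of $\mathcal A$. Since $t\ge0$ is valid, every valid inequality is a limit of positive multiples of members of $\mathcal A$. So $b\in\operatorname{cl\,conv}(Y)$ if and only if $f(b)\ge0$ for all such pairs.

Replace $\mathcal K$ by its smallest face $\mathcal K'$ containing all these $F$. Some feasible $F$ is then in the relative interior of $\mathcal K'$. By conic duality [14, Corollary 16.4.2], the condition on $b$ is equivalent to
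$$((b,1),0)\in\mathcal S^\perp+(\{0\}\times\mathcal K'^*).$$
Each factor of $\mathcal K'^*$ is a whole space, a half-space, or the $2\times2$ semidefinite cone, which is a second-order cone. ∎

**Proposition 2.**

1. *If $K$ has rank at most $\rho$ and $|K|\le f$ for a row quantity $f$, then $\rho f\unrhd\pm K$, with length $2\rho$.*
2. *Let $\Delta=v-\theta\nu\in\mathbb R^d$, where the vector $v$ and the scalar $\theta$ are row quantities and $\nu$ is a column quantity. Let the symmetric matrix $N$ be a column quantity with eigenvalues in $[1/\tau,\tau]$. Then $\Delta^\top N\Delta\unrhd0$, with length $(2d\tau)^{O(d^2)}$.*
3. *Let $v,u\in\{0,1\}^m$ be a row and a column quantity, and let $c_i$ and $\pi\ge2$ be fixed integers. If $\sum_ic_i(u_i-v_i)\not\equiv0\pmod\pi$ everywhere, then $\sum_{i:c_i\ne0}|u_i-v_i|\unrhd1$, with length $4m\pi^2$.*

*Proof.* (1) We may assume $f=1$. Give the span of the rows the supremum norm. By Auerbach's lemma [12], it has a basis of unit vectors whose coordinate functionals have norm one. Thus $K=\sum_{l\le\rho}f_lg_l$ with $|f_l|,|g_l|\le1$. Now use
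$$2(1+f_lg_l)=(1+f_l)(1+g_l)+(1-f_l)(1-g_l).$$

(2) Put $\epsilon=1/(d\tau)$. Divide the columns into classes on which $N=\tilde N+F$, where $\tilde N$ is a fixed value of $N$ and $|F_{kl}|\le\epsilon$. Then
$$\Delta^\top N\Delta=\Delta^\top(\tilde N-I/\tau)\Delta+\tfrac14\sum_{k,l}\big[(\epsilon+F_{kl})(\Delta_k+\Delta_l)^2+(\epsilon-F_{kl})(\Delta_k-\Delta_l)^2\big].$$
The matrix $\tilde N-I/\tau$ is fixed and positive semidefinite, and the square of a fixed linear form in $\Delta$ is elementary.

(3) Let $\chi_l$ indicate that $\sum_{i\le l}c_iu_i$ and $\sum_{i\le l}c_iv_i$ differ modulo $\pi$. The kernel $|u_l-v_l|+\chi_{l-1}-\chi_l$ is nonnegative and is constant on each of $4\pi^2$ rectangles. Sum over the $l$ with $c_l\ne0$. ∎

Until §3.5, every certificate has length $\mu^{O(n^2)}$.

### 3.2 Normalization and scales

Put $u=\mathbf 1-z$ and write $Q=\sum_{l=1}^nq_lq_l^\top$. Given $u$, consider the vectors $q_l$ and the vectors $a_i$ with $u_i=1$. Choose among them a basis of their span that has maximum volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in this basis.

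Divide the columns according to the basis and the value of $\mathbf 1^\top u$. This gives $\mu^{O(n)}$ cases. In each case:

- fix $u_i=1$ for the observations in the basis;
- fix $u_i=0$ if $a_i$ is not a combination of the basis with coefficients in $[-1,1]$;
- take the inner products of $x$ with the basis vectors as new variables.

The directions of $x$ that are lost give lines in $Y$, so valid inequalities are constant along them. We keep the letters $n,m,x,a_i$ for what remains, and $\mu$ keeps its value.

The slack is now the sum of a nonnegative column quantity, the excess of $t$ in (1), and
$$\Phi(x,u)=x^\top H_0x+2\alpha^\top x+\beta_0+\sum_iu_i\psi_i(x),\qquad\psi_i(x)=(y_i-a_i^\top x)^2+\beta_i .$$
The coefficients $\alpha,\beta$ are row quantities. We have $\Phi\ge0$ on $\mathbb R^n\times U$, where $U=\{u\in\{0,1\}^m:\mathbf 1^\top u=h\}$. If $n=0$ or $|U|=1$, then $\Phi\unrhd0$ follows from linear programming duality or by completing the square. So assume $n\ge1$ and $0<h<m$.

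Define the $n\times(n+1)$ matrices
$$D_i=a_i(a_i^\top,-y_i),\qquad D(u)=(H_0,0)+\sum_iu_iD_i,$$
and let $H=H(u)$ be the left $n\times n$ block of $D(u)$. Then
$$\tfrac12\nabla\Phi(x,u)=\alpha+D(u)\bar x,\qquad I\preceq H_0\preceq H\preceq O(m)I,\qquad\|a_i\|^2\le n.\tag{2}$$
Rigid changes of the coordinates $x$ preserve this form. Let $x^*(u)$ be the minimizer of $\Phi(\cdot,u)$.

Next we cluster the observations by their gradients. Given a partition $\mathcal P_k$ of $[m]$ and $c\in[n+1]$, let $w_{kc}$ be the largest norm of the $c$-th column of $D_i-D_{i'}$, over $i,i'$ in a common block. Put
$$W_k=\operatorname{Diag}(w_{k1},\dots,w_{k,n+1}),\qquad\|v\|_k=\|W_kv\|.$$
Refining the partition does not increase $W_k$. Moreover,
$$w_{kc}\le n\ \text{ for }c\le n,\qquad\|(D_i-D_{i'})v\|=O(\|v\|_k)\ \text{ for }i,i'\text{ in a common block}.\tag{3}$$

Call $x$ *generic* if no nonzero row of any $D_i-D_{i'}$ is orthogonal to $\bar x$. By Proposition 1, it suffices to treat generic points.

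**Proposition 3.** *The generic points can be divided into $\mu^{O(n^2)}$ classes, each equipped with*

- *a rigid change of coordinates,*
- *successively finer partitions $\mathcal P_0=\{[m]\},\dots,\mathcal P_L$, with $L<m$ and $W_L=0$,*
- *indices $c_0,\dots,c_{L-1}\in[n+1]$,*

*such that, for all $x$ in the class and all $k<L$,*
$$0<\|\bar x\|_k=O(w_{kc_k}|\bar x_{c_k}|),\quad\|\bar x\|_{k+1}=O(m\mu^{-40})\|\bar x\|_k,\quad\|(D_i-D_{i'})\bar x\|=\Omega(\mu^{-40})\|\bar x\|_k.\tag{4}$$
*The last bound applies whenever $i,i'$ share a block of $\mathcal P_k$ but not of $\mathcal P_{k+1}$.*

*Proof.* We first choose coordinates that avoid cancellation, and then the partitions.

**Coordinates.** Let $\mathcal L$ consist of the coordinate functions and the entries of all $(D_i-D_{i'})\bar x$, viewed as affine functions of $x$. Start with $A_0=\mathbb R^n$ and $x^0=x$. For $l=1,\dots,n$, consider the members of $\mathcal L$ that are nonconstant on $A_{l-1}$. Among their zero sets in $A_{l-1}$, let $A_l$ be nearest to $x^{l-1}$. Let $x^l$ be the projection of $x^{l-1}$ onto $A_l$.

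By this choice, $|f(x^{l-1})-f(x^l)|\le|f(x^{l-1})|$ for every $f\in\mathcal L$. Hence $|f(x^l)|\le2^l|f(x)|$.

Take $x^n$ as the origin and a unit normal of $A_l$ within $A_{l-1}$ as the $l$-th axis. There are $\mu^{O(n)}$ such coordinate systems. In the new coordinates, the linear terms of $f(x)$ are the differences $f(x^{l-1})-f(x^l)$, and the constant term is $f(x^n)$. Each has absolute value at most $2^n|f(x)|$. For every partition it follows that
$$\|\bar x\|_k=O\big(\max\{\|(D_i-D_{i'})\bar x\|: i,i'\text{ in a common block}\}\big).$$

**Partitions.** While $W_k\ne0$, genericity gives $\|\bar x\|_k>0$. Let $c_k$ maximize $w_{kc}|\bar x_c|$. Join two indices of a block if $\|(D_i-D_{i'})\bar x\|<\mu^{-40}\|\bar x\|_k$, and let $\mathcal P_{k+1}$ consist of the connected components. This gives (4). Each refinement is therefore strict, and $L<m$.

There are only $\mu^{O(n)}$ possible matrices $W_k$. So in a given coordinate system all these choices are determined by the signs of $\mu^{O(n)}$ quadratics in $x$, which gives $\mu^{O(n^2)}$ classes. ∎

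From now on the columns are restricted to one class.

### 3.3 Local models

Fix a row and a point $p\in\mathbb R^n$. Sort the values $\psi_i(p)$ increasingly, breaking ties by index, and let $u^p\in U$ select the first $h$. The vectors $u^p$ are the *candidates* of the row. They are determined by the signs of the $\psi_i-\psi_{i'}$, so there are $\mu^{O(n)}$ of them.

Call the indices in positions $h$ and $h+1$ the *pivots*, and let $\lambda_p$ be the average of their two functions $\psi_i$. Put
$$G(p)=\Phi(p,u^p),\qquad g_{p,i}=(1-2u^p_i)(\psi_i-\lambda_p),\qquad\delta_{p,i}=|u_i-u_i^p|.$$
Then $\Phi(\cdot,u)=\Phi(\cdot,u^p)+\sum_i\delta_{p,i}g_{p,i}$ for $u\in U$. Both pivots $j$ have the same function $g_{p,j}$, and $0\le g_{p,j}(p)\le g_{p,i}(p)$ for all $i$. When $p$ is a row quantity, $\delta_{p,i}$ and $1-\delta_{p,i}$ are sums of two nonnegative products, so certificates may be multiplied by them.

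A nonnegative quadratic $f$ with Hessian of norm $O(m)$ satisfies $\|\nabla f\|^2=O(m)f$. This applies to $\Phi(\cdot,u^p)$. It also applies to $\Phi(\cdot,u^p)+g_{p,i}+g_{p,j}$, which is obtained by exchanging $i$ with the pivot on the other side. Taking first $i=j$ and then any $i$ gives
$$\|\nabla\Phi(p,u^p)\|^2=O(m)G(p),\qquad\|\nabla g_{p,i}(p)\|^2=O(m)\big(G(p)+g_{p,i}(p)\big).\tag{5}$$
The Hessian of $g_{p,i}$ has norm $O(1)$. So if $G(p)\le\mu^4r^2$ and $\|v-p\|=O(r)$, then
$$|g_{p,i}(v)-g_{p,i}(p)|\le\mu^{-1}\max\{g_{p,i}(p),\mu^4r^2\}.\tag{6}$$

The local model at radius $r$ keeps the nearly tied indices $J_{p,r}=\{i:g_{p,i}(p)\le\mu^4r^2\}$ and replaces the others by bounded penalties:
$$V_{p,r}(v)=\Phi(v,u^p)+\sum_{i\in J_{p,r}}\delta_{p,i}\,g_{p,i}(v),\qquad\Pi_{p,r}=\tfrac14\sum_{i\notin J_{p,r}}\delta_{p,i}\min\{g_{p,i}(p),\mu^{70}r^2\}.$$

**Proposition 4.** *Let $p,q,r,s$ be row quantities with*
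$$r>0,\qquad G(p)\le\mu^4r^2,\qquad\|q-p\|\le10n^2r,\qquad0\le s\le\mu^{-39}r.$$
*Let $\xi$ be a vector of kernels of rank $O(1)$ with $\|\xi-q\|\le s$. Then:*

1. *For $i\notin J_{p,r}$, we have $u^q_i=u^p_i$ and $g_{q,i}(q)>\mu^{70}s^2$.*
2. *$V_{p,r}(\xi)+\Pi_{p,r}\unrhd G(q)/4-O(m^3)s^2$.*
3. *If $G(q)\le\mu^4s^2$, then $V_{p,r}(\xi)+\Pi_{p,r}\unrhd V_{q,s}(\xi)+2\Pi_{q,s}$.*

*Parts 2 and 3 also hold with $\Phi(\xi,u)$ on the left, with no conditions involving $p$ and $r$.*

*Proof.* Write $J=J_{p,r}$ and $t_i=\psi_i-\lambda_p$.

**Stability.** For $i\notin J$, (6) shows that $t_i(q)$ has the sign of $t_i(p)$ and that $|t_i(q)|\ge(\mu^4-\mu^3)r^2$. If $J=\emptyset$, this proves part 1.

Otherwise both pivots at $p$ belong to $J$. The maps $t\mapsto t\pm\mu^{-1}\max\{|t|,\mu^4r^2\}$ are increasing. So by (6), the $h$-th and $(h+1)$-th smallest values of the $t_i$ move by at most $\mu^3r^2$ from $p$ to $q$. Their average at $p$ is zero. Hence $|(\lambda_q-\lambda_p)(q)|\le\mu^3r^2$, and part 1 follows.

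In this second case, each pivot $i$ at $q$ has $|t_i(q)|\le(\mu^4+\mu^3)r^2$, and therefore $g_{p,i}(p)\le2\mu^4r^2$. Applying (6) to these two indices gives $|(\lambda_q-\lambda_p)(\xi)|\le5\mu^3r^2$.

**Change of center.** Part 1 and the equation $\mathbf 1^\top u=h$ give
$$V_{p,r}(\xi)=\Phi(\xi,u^q)+\sum_{i\in J}\delta_{q,i}g_{q,i}(\xi)-(\lambda_q-\lambda_p)(\xi)\sum_{i\notin J}(u_i-u_i^q).$$
The last term vanishes if $J=\emptyset$. Otherwise Proposition 2(1) absorbs it into $\Pi_{p,r}$, whose coefficients are at least $\mu^4r^2/4$. Thus
$$V_{p,r}(\xi)+\Pi_{p,r}\unrhd\Phi(\xi,u^q)+\sum_{i\in J}\delta_{q,i}g_{q,i}(\xi)+r^2\sum_{i\notin J}\delta_{q,i}.\tag{7}$$
For $J=[m]$ the right side is $\Phi(\xi,u)$, so the estimates below also prove the final assertion.

**Estimates.** By (5) at $q$, the arithmetic–geometric mean inequality and Proposition 2(1),
$$\Phi(\xi,u^q)\unrhd G(q)/2-O(m)s^2,\qquad g_{q,i}(\xi)\unrhd-G(q)/(4m)-O(m^2)s^2 .$$
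Substitution in (7) proves part 2.

For part 3, note that $J_{q,s}\subseteq J$ by part 1. For $i\in J\setminus J_{q,s}$, (6) at $(q,s)$ and Proposition 2(1) give $g_{q,i}(\xi)\unrhd g_{q,i}(q)/2$. For $i\notin J$, use $r^2\ge\mu^{70}s^2$. ∎

### 3.4 States and transitions

Let $i(k)$ be the least index in the block of $\mathcal P_k$ containing $i$. Put
$$D_i^k=D_{i(k)},\qquad N_k(u)=\sum_iu_i(m+1)^{i(k)},\qquad T_k(u)=\sum_iu_i(D_i-D_i^k).$$
The integer $N_k(u)$ encodes how many observations $u$ retains in each block.

For a given row, consider the nonzero differences $N_k(u^p)-N_k(u^q)$, over all levels and all pairs of candidates. Together they have $\mu^{O(n)}$ prime factors, so some prime $\pi=\mu^{O(n)}$ divides none of them. Divide the rows according to this prime, and fix $\pi$.

**States.** At level $k<L$, divide the columns $(x,u)$ into *cells* on which both $T_k(u)W_k^\dagger$ and $W_k\bar x/\|\bar x\|_k$ vary by at most $\mu^{-60}$ in norm. Here $\dagger$ denotes the pseudoinverse. All entries are bounded by $m$, so $\mu^{O(n^2)}$ cells suffice. Level $L$ has one cell.

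Fix a representative $(\tilde x,\tilde u)$ of each cell. On that cell, the column quantity $E=T_k(u)-T_k(\tilde u)$ satisfies
$$\|Ev\|\le\mu^{-60}\|v\|_k\qquad\text{for all }v.\tag{8}$$
The *state* of a column at level $k$ consists of its cell and the residue of $N_k(u)$ modulo $\pi$. Each level has $\mu^{O(n^2)}$ states.

**Decoding.** Fix a row and a state $\sigma$ at level $k$. Suppose that some candidate $\hat u$ has the residue of $\sigma$. By the choice of $\pi$, the matrix
$$\hat D=(H_0,0)+\sum_i\hat u_iD_i^k+T_k(\tilde u)$$
does not depend on which such candidate is used. Call $\sigma$ *decoded* if, in addition, the left block $\hat H$ of $\hat D$ satisfies $\hat H\succeq I/2$. Its *center* $p$, *radius* $r$ and *virtual point* $\xi$ are then defined by
$$\alpha+\hat D\bar p=0,\qquad r=\mu^{-60}\|\bar p\|_k,\qquad\xi=p-H^{-1}E\bar p .$$
On the columns with state $\sigma$, the center and radius are row quantities. The entries of $\xi$ have rank $O(1)$, and $\|\xi-p\|\le r$. With $R=\sum_i(u_i-\hat u_i)D_i^k$, we have
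$$D(u)=\hat D+R+E,\qquad\xi=x^*(u)+H^{-1}R\bar p.\tag{9}$$
Thus $\xi=x^*(u)$ unless the residues agree by accident.

To compare a point $v$ with the point $x$ of the column, put
$$\Gamma_k(v)=\min_{\theta\in\mathbb R}\|\bar v-\theta\bar x\|_k^2,\qquad\kappa_k=\frac{2m-k}{4mn^2}.$$
Let $\gamma$ be the value of $\Gamma_k(p)$ when $x=\tilde x$. Then $|\sqrt{\Gamma_k(\xi)}-\sqrt\gamma|=O(r)$. Since $\Gamma_k(\xi)$ has rank $O(1)$, Proposition 2(1) gives $\Gamma_k(\xi)\unrhd\gamma/2-O(r^2)$.

**Active states.** A decoded state is *active* if:

- (A1) $r>0$ and $\max\{G(p),\gamma\}\le\mu^4r^2$;
- (A2) $N_k(u^p)$ has the residue of the state;
- (A3) the indices with $g_{p,i}(p)\le\mu^{70}r^2$ lie in one block of $\mathcal P_k$.

No state at level $L$ is active. If (A1) fails for a decoded state, then
$$G(p)/4-O(m^3)r^2+\kappa_k\Gamma_k(\xi)\unrhd r^2.\tag{10}$$

For an active state, $\sqrt\gamma\le\mu^{-58}\|\bar p\|_k$. So (3) transfers the bounds (4) from $\tilde x$ to the center $p$, with different constants. The *potential* of an active state is the kernel
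$$K_\sigma=V_{p,r}(\xi)+\kappa_k\Gamma_k(\xi)+2\Pi_{p,r}.$$
The sum of its first two terms has rank $O(m)$ and absolute value $O(m)\mu^4r^2$. Therefore
$$K_\sigma\unrhd2\Pi_{p,r}-\mu^6r^2,\qquad\mu^{71}r^2\unrhd K_\sigma.\tag{11}$$

A state $\sigma'$ at level $k+1$ *follows* an active state $\sigma$ if it has the residue of $N_{k+1}(u^p)$, is decoded, and its center satisfies $\|p'-p\|\le10n^2r$. Primed quantities refer to $\sigma'$. In this case (3) and (4) give
$$r'\le\mu^{-39}r.\tag{12}$$

Each assertion in the next two propositions is made on a rectangle. It consists of the rows satisfying the hypothesis and the columns having the named states.

**Proposition 5.** *Let $\sigma$ be a state at level $0$. Then $\Phi(x,u)\unrhd K_\sigma$ if $\sigma$ is active, and $\Phi(x,u)\unrhd0$ otherwise.*

*Proof.* All members of $U$ have the same value of $N_0$. So $\hat D=D(\tilde u)$, the state is decoded, (A2) and (A3) hold, and $\xi=x^*(u)$. In particular,
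$$\Phi(x,u)=\Phi(\xi,u)+(x-\xi)^\top H(x-\xi).$$
We have $x-\xi=H^{-1}\Delta$ with $\Delta=\alpha+D(u)\bar x$. Also, $\Gamma_0(\xi)$ is a nonnegative quadratic form in $x-\xi$ with column coefficients, and it is at most $n^2\|x-\xi\|^2$. Hence
$$(x-\xi)^\top H(x-\xi)-\kappa_0\Gamma_0(\xi)=\Delta^\top N\Delta,\qquad\tfrac12H^{-1}\preceq N\preceq H^{-1}.$$
Proposition 2(2) gives $\Phi(x,u)\unrhd\Phi(\xi,u)+\kappa_0\Gamma_0(\xi)$. Now use Proposition 4(3) if $\sigma$ is active. Otherwise use Proposition 4(2) and (10). ∎

**Proposition 6.** *Let $\sigma$ be active at level $k$, and let $\sigma'$ be a state at level $k+1$.*

1. *If $\sigma'$ does not follow $\sigma$, then $K_\sigma\unrhd r^2$.*
2. *If $\sigma'$ follows $\sigma$ and is active, then $K_\sigma\unrhd K_{\sigma'}$.*
3. *If $\sigma'$ follows $\sigma$ and is not active, then $K_\sigma\unrhd r'^2$.*

*Proof.* We first bound the penalty from below and prove part 1. For the other parts we change the seminorm, then the virtual point, and then the center. Write $g_i=g_{p,i}$, $\delta_i=\delta_{p,i}$, $V=V_{p,r}$ and $\Pi=\Pi_{p,r}$.

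**The penalty.** Let $j$ be a pivot at $p$. Let $S_0$ and $S$ be its blocks in $\mathcal P_k$ and $\mathcal P_{k+1}$. Put
$$\ell_i=\|(D_i-D_j)\bar p\|\ \text{ for }i\in S_0\setminus S,\qquad\ell_i=\|\bar p\|_k\ \text{ for }i\notin S_0,\qquad\Sigma=\sum_{i\notin S}\ell_i\delta_i.$$
By (3) and (4), $\mu^{19}r\le\ell_i=O(\mu^{60})r$.

For $i\in S_0\setminus S$, (5) gives $\ell_i^2=O(m)(G(p)+g_i(p))$, so $g_i(p)\ge\ell_i^2/\mu$. For $i\notin S_0$, (A3) and $g_j(p)\le g_i(p)$ give $g_i(p)>\mu^{70}r^2$. Consequently
$$J_{p,r}\subseteq S,\qquad\Pi\unrhd\mu^9r\,\Sigma.\tag{13}$$

Suppose for the moment that $\sigma'$ has the residue of $N_{k+1}(u^p)$. By (A2) and $\sum_i(u_i-u_i^p)=0$,
$$R=\sum_{i\notin S}(u_i-u_i^p)(D_i^k-D_j^k),\qquad R'=\sum_{i\notin S}(u_i-u_i^p)(D_i^{k+1}-D_j^{k+1}).\tag{14}$$
It follows that
$$(R'-R)\bar p=\sum_{i\notin S}\delta_iv_i\quad\text{for row quantities }v_i\text{ with }\|v_i\|=O(m)\ell_i.\tag{15}$$
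Indeed, (3) gives $\|v_i\|=O(\|\bar p\|_k)$ for every $i$. For $i\in S_0\setminus S$ we have $D_i^k=D_j^k$, so $\|v_i\|\le\ell_i+O(\|\bar p\|_{k+1})$, which is $O(m)\ell_i$ by (4).

**States that do not follow.** By (11) and (13), part 1 holds once $\Sigma\unrhd r/\mu$. There are three cases.

- *The residue of $\sigma'$ differs from that of $N_{k+1}(u^p)$.* Divide the rows according to $S$. Apply Proposition 2(3) with coefficients $(m+1)^{i(k+1)}-(m+1)^{j(k+1)}$. This gives $\sum_{i\notin S}\delta_i\unrhd1$.

- *The residues agree, but $\sigma'$ is not decoded.* There is a unit vector $e$, a row quantity, with $e^\top\hat H'e<1/2$. On the other hand, $e^\top He=e^\top H_0e+\sum_iu_i(a_i^\top e)^2\unrhd1$. Take left blocks in $D(u)=\hat D'+R'+E'$. Then (8), (14) and Proposition 2(1) give $n\sum_{i\notin S}\delta_i\unrhd1/4$.

- *The residues agree and $\sigma'$ is decoded, but $\|p'-p\|>10n^2r$.* The row quantity $v=\hat H'(p-p')$ has norm greater than $5n^2r$. By (9),
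$$v=(\hat D'-\hat D)\bar p=(R-R')\bar p+(E-E')\bar p.$$
Take the inner product with $v/\|v\|$. The last term becomes a kernel of rank at most $2n^2$ and absolute value at most $2r$. So (15) and Proposition 2(1) give $O(m)\Sigma\unrhd r$.

From now on $\sigma'$ follows $\sigma$.

**Changing the seminorm.** We claim that $\kappa_k\Gamma_k(\xi)\unrhd\kappa_{k+1}\Gamma_{k+1}(\xi)$. Work in the coordinates with $w_{kc}>0$, and put $v=W_k\bar p$. By (3) and (8), $W_k\bar\xi=(I-Z)v$ for a column quantity $Z$ with $\|Z\|\le1/2$.

Since $0\le\Gamma_{k+1}\le\Gamma_k$, the difference in the claim is a quadratic form in $v$, with column coefficients, lying between $\Gamma_k/(4mn^2)$ and $\Gamma_k$. Moreover, $\Gamma_k$ is within a factor $4$ of $\operatorname{dist}(v,\mathbb R\nu)^2$, where $\nu=(I-Z)^{-1}W_k\bar x$.

Divide the columns according to an index $l$ that maximizes $|\nu_l|$, and rescale $\nu$ so that $\nu_l=1$. The form takes the same value at $v$ and at $\Delta=v-v_l\nu$. On the subspace $\Delta_l=0$ we have $\operatorname{dist}(\Delta,\mathbb R\nu)^2\ge\|\Delta\|^2/(n+1)$. So on this subspace its eigenvalues lie in $[1/\mu,\mu]$, and Proposition 2(2) proves the claim.

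**Changing the virtual point.** The vector $\bar p'-\bar p$ has norm $O(r)$ and last coordinate zero. By (9), (14) and (15),
$$\xi'-\xi=H^{-1}\big[(R'-R)\bar p+R'(\bar p'-\bar p)\big]=\sum_{i\notin S}\delta_iH^{-1}v_i',$$
for row quantities $v_i'$ with $\|v_i'\|=O(m)\ell_i$. The function $\Psi=V+\kappa_{k+1}\Gamma_{k+1}$ is quadratic, so
$$\Psi(\xi')-\Psi(\xi)=\sum_{i\notin S}\delta_i\,\nabla\Psi\Big(\frac{\xi+\xi'}2\Big)^{\!\top}H^{-1}v_i'.$$
The midpoint is within $O(r)$ of $p$. By (5) and (A1), the gradient there has norm at most $\mu^4r$. So the coefficient of $\delta_i$ has absolute value $O(m)\mu^4r\ell_i$, and its rank is $O(m)$. Proposition 2(1) and (13) give $\Psi(\xi)+\Pi\unrhd\Psi(\xi')$. Together with the preceding claim, this shows that
$$K_\sigma\unrhd V(\xi')+\Pi+\kappa_{k+1}\Gamma_{k+1}(\xi').$$

**Changing the center.** By (12), Proposition 4 applies to $\xi'$ with $(q,s)=(p',r')$. Its first part and the inclusion $J_{p,r}\subseteq S$ show that $\sigma'$ satisfies (A2) and (A3). If (A1) also holds, its third part gives $K_\sigma\unrhd K_{\sigma'}$. Otherwise its second part and (10) give $K_\sigma\unrhd r'^2$. ∎

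### 3.5 Convexification for the general case

**Theorem 1.** *For every $n$ there is a constant $C$ with the following property. For all $m\ge1$, all real data, all $Q\succeq0$ and all nonempty $\mathcal H\subseteq\{0,\dots,m\}$, the set $\operatorname{cl\,conv}(Y)$ has a conic quadratic formulation of size $(Cm)^{O(n^3)}$.*

*Proof.* The divisions in §3.2 and the choice of $\pi$ produce $\mu^{O(n^2)}$ rectangles. By Proposition 1, it suffices to certify $\Phi\unrhd0$ on each. We group the levels into at most $n+1$ phases. Within a phase the radii at each level are comparable, which allows the potentials to telescope.

**Phases.** Let $k_0<\dots<k_{d-1}$ be the levels at which a value of $c_k$ occurs for the first time, and put $k_d=L$. Then $k_0=0$ and $d\le n+1$. For a given row, a *chain* is a sequence of active states at consecutive levels, each following the previous one.

We prove the following claim by downward induction on $l$.

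> Let $\sigma$ be a state at level $k_l$. Consider the columns with this state, and the rows for which $\sigma$ ends a chain starting at level $0$. On this rectangle $K_\sigma\unrhd0$, with length $\mu^{O((d-l)n^2)}$.

For $l=d$ there are no such rows. The case $l=0$, together with Proposition 5, proves the theorem.

**Comparing radii.** Let $l<d$, and let $p^\sigma$ be the center of $\sigma$. Call a state *live* if it ends a chain starting at $\sigma$. Fix a level $k$ with $k_l\le k<k_{l+1}$, and put $c=c_k$.

This value of $c$ first occurs at some level $k'\le k_l$. Take a chain from level $0$ to $\sigma$, and let $p^\circ$ and $r^\circ$ be its center and radius at level $k'$. If $c\le n$, then (3) and (4) give $r^\circ=O(\mu^{-60})|p^\circ_c|$. By (12), every live state, and every state following a live state, has its center within $20n^2r^\circ$ of $p^\circ$.

So for all these centers, $|\bar p_c|$ is within a factor $2$ of $|\bar p^\sigma_c|$. This also holds if $c=n+1$, since that coordinate equals $1$. Put
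$$\rho_k=\tfrac12\mu^{-60}w_{kc}|\bar p^\sigma_c|.$$
A state at level $k$ that is live or follows a live state has radius at least $\rho_k$. By (4), a live state has radius $O(\rho_k)$.

**Telescoping.** Let $b_k=\rho_k^2$ if level $k$ has a live state, and let $b_k=0$ otherwise. This is a row quantity. Define the kernel
$$F_k=\begin{cases}K_\tau&\text{if the state }\tau\text{ of the column at level }k\text{ is live},\\ b_k&\text{otherwise.}\end{cases}$$
Then $F_{k_l}=K_\sigma$.

Suppose $k+1<k_{l+1}$. A live state at level $k+1$ follows a live state, so its radius is $O(\mu^{-39})\rho_k$ by (12). If such a state exists, then $b_{k+1}\le b_k$, and (11) gives $b_k\unrhd F_{k+1}$. If none exists, then $F_{k+1}=0$ and the same conclusion holds.

Now divide the columns according to their states $\tau,\tau'$ at levels $k$ and $k+1$ only. For each pair, divide the rows into four cases and apply Proposition 6.

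- If $\tau$ is not live, then $F_k=b_k\unrhd F_{k+1}$.
- If $\tau$ is live and $\tau'$ does not follow it, then $F_k\unrhd\rho_k^2=b_k\unrhd F_{k+1}$.
- If $\tau$ is live, and $\tau'$ follows it and is active, then $\tau'$ is live and $F_k\unrhd K_{\tau'}=F_{k+1}$.
- If $\tau$ is live, and $\tau'$ follows it and is not active, then $F_k\unrhd\rho_{k+1}^2\unrhd b_{k+1}=F_{k+1}$.

Thus $F_k\unrhd F_{k+1}$, with length $\mu^{O(n^2)}$. Adding fewer than $m$ such certificates gives $K_\sigma\unrhd F_{k_{l+1}-1}$, still with length $\mu^{O(n^2)}$.

**The end of a phase.** Put $k=k_{l+1}-1$, and again fix the states $\tau,\tau'$ at levels $k$ and $k+1$. By Proposition 6, either $F_k\unrhd0$, or $\tau'$ extends a chain and $F_k\unrhd K_{\tau'}$. In the latter case the induction hypothesis gives $K_{\tau'}\unrhd0$.

There are $\mu^{O(n^2)}$ pairs of states, so each phase multiplies the length by $\mu^{O(n^2)}$. This proves the claim. ∎

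*Remark 1.* The description in [5, Theorem 1] is explicit and keeps the correction $w$ as a coordinate, whereas (1) projects the corrections out. Any fixed number $k$ of them can be kept at polynomial cost. After their $k$ indicators are fixed, each of the at most $2^k$ pieces is an affine copy of a set (1) with at most $n+k$ features. The certificates of the pieces add, and the proof of Proposition 1 is unchanged. We do not know whether all $m$ corrections can be kept at polynomial cost.

## 4 Application to LTS

### 4.1 An exact relaxation

Take $\mathcal H=\{h,\dots,m\}$. For fixed $n$, Theorem 1 gives one second-order cone system of polynomial size that has no relaxation gap for any linear objective in $(x,z,t)$. Taking $\mathcal H=\{0,\dots,m\}$ covers penalized LTS, with arbitrary costs for discarding observations.

Since $Q$ may be singular, the result includes the unregularized estimator and models with an unpenalized intercept. The devices of [5, §4.5] for the intercept are therefore not needed. Observations known to be reliable are also covered, since they only modify $Q$ and add an affine function of $x$ to $t$.

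### 4.2 Dependence on the number of features

Fawzi and Parrilo [3, Theorem 1] prove that, for $N\ge2$, any lift of
$$\operatorname{COR}(N)=\operatorname{conv}\{vv^\top:v\in\{0,1\}^N\}$$
over a product of $2\times2$ semidefinite cones needs at least $7^{-1/2}(9/7)^{N/2}$ factors. This yields a lower bound for LTS.

**Proposition 7.** *For every $n\ge2$ and infinitely many $m$, there is an LTS instance for which every conic quadratic formulation of $\operatorname{cl\,conv}(Y)$ has size $\Omega(m^{0.09n})$.*

*Proof.* Let $q=2^b$ and $Q=0$, and let $v,v'$ range over $\{0,\dots,q-1\}$. For each $i\in[n]$, create a group of observations with residuals $v-x_i$. For each pair $i<j$, create a group with residuals $v+qv'-x_i-qx_j$. Then $m\le n^2q^2$. Let $h$ be the number of groups.

At any $x$, at most one residual per group vanishes. So the points of $Y$ with $t=0$ retain exactly one observation per group. They correspond to the vectors $x\in\{0,\dots,q-1\}^n$. On these points, the product of any two of the $nb$ binary digits of $x$ is an affine function of $z$.

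The projection of $Y$ onto $(z,t)$ is a finite union of parallel closed rays. Its convex hull is closed, and therefore equals the projection of $\operatorname{cl\,conv}(Y)$. The face $t=0$ of this polyhedron maps affinely onto $\operatorname{COR}(nb)$. Hence every formulation has size
$$\Omega\big((9/7)^{nb/2}\big)=\Omega(q^{0.18n})=\Omega(m^{0.09n}).\qquad∎$$

## 5 Conclusions

For a fixed number of features, polynomially many second-order cones describe the convex hull of the whole LTS model. The size bound depends on neither the data nor the regularization. The worst-case exponent lies between $\Omega(n)$ and $O(n^3)$. Determining it, and finding an explicit formulation small enough for computation, remain open.
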